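\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\regret}{Regret}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}_d}
\newcommand{\ts}{\theta_\star}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Optimal Regret for Efficient Logistic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

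\begin{abstract}
Logistic Bandits can be solved with near-optimal regret by an estimator that is updated online. This is the main theorem of \citet{faury2022}. Its difficulty is that the estimator is evaluated on a reward it has already seen. Existing analyses build a separate predictor, from an extra convex program or a Gaussian mixture, and then show that it tracks the estimator. We give a short, self-contained proof that avoids this comparison. Since the reward is binary, the next estimate has only two possible values. Normalizing their likelihoods gives a martingale, and strong convexity bounds the normalizer. The same argument gives the regret bound for arbitrary time-varying arm-sets, with no warm-up, for a variant whose update is a one-dimensional search.
\end{abstract}

\section{INTRODUCTION}

\paragraph{Logistic Bandit.}
In a Logistic Bandit, an agent repeatedly picks a vector and observes a success or a failure, with log-odds linear in that vector. Early algorithms either refitted their model on all past data or paid an exponentially large factor in the regret. The \texttt{OFU-ECOLog} algorithm of \citet{faury2022} removed this trade-off. After a warm-up it uses each observation once, and the leading term of its regret matches the lower bound of \citet{abeille2021} up to logarithms and a factor of the parameter norm.

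\paragraph{Limitations.}
The proof is much longer than its linear counterpart. It passes through a chain of lemmas about an auxiliary estimator. It also imports a Bernstein-type self-normalized inequality \citep{faury2020}, and a Hessian comparison and a self-bounding argument for the regret \citep{abeille2021}. Later analyses of related algorithms need less concentration machinery, but must control a Gaussian average of the likelihood at every round.

\paragraph{Main Contributions.}
We prove the regret bound of \texttt{OFU-ECOLog}, with the original confidence radii and the original dependence on every parameter. \textbf{(1)} The confidence set follows from one quadratic growth inequality and one likelihood ratio. \textbf{(2)} The regret follows from a per-round inequality, with no self-bounding step. \textbf{(3)} The same two results cover a contextual algorithm that needs no warm-up and no projection on an ellipsoid. The only tail bounds used are Markov's and Ville's. Table~\ref{tab:comp} compares the analyses. Two details of the original pseudo-code, the solver's accuracy and the starting point, must be adjusted for the theorem to be true; see Section~\ref{sec:statement}.

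\paragraph{Organization.}
Section~\ref{sec:prel} recalls the problem and earlier proofs. Section~\ref{sec:main} states the theorem and its three ingredients, and gives the central argument in full. Section~\ref{sec:nowarm} treats the variant without warm-up. The remaining proofs are in the appendix.

\begin{table}[t]
\centering\small
\begin{tabular}{|l||l|l|}
\hline
\textbf{Analysis} & \textbf{Predictor Used in the Proof} & \textbf{Tail Bound}\\
\hline
\citet{faury2022} & minimizer of an extra program & self-normalized Bernstein\\
\hline
\citet{zhang2023} & smoothed Gaussian mixture & Bernstein-type\\
\hline
\citet{lee2025,zhang2025} & Gaussian mixture & Ville\\
\hline
This paper & the update itself, normalized & Ville\\
\hline
\end{tabular}
\caption{Proofs of confidence sets for online logistic estimators. The two middle rows concern a different update, which uses a quadratic approximation of the loss, and cover more general reward models.}
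\label{tab:comp}
\end{table}

\section{PRELIMINARIES}\label{sec:prel}

\subsection{The Learning Problem}

\paragraph{Setting.}
Let $\A\subset\R^d$ be compact and $\mu(z)=1/(1+e^{-z})$. At round $t$ the agent plays $a_t\in\A$. Let $\F_t$ contain everything known once $a_t$ is chosen. Given $\F_t$, the reward $r_{t+1}$ is Bernoulli with mean $\mu(a_t^\top\ts)$, where $\ts$ is unknown. With $a_\star\in\argmax_{a\in\A}a^\top\ts$ and $T\ge2$,
\[
\regret(T)=\sum_{t=1}^T\big[\mu(a_\star^\top\ts)-\mu(a_t^\top\ts)\big].
\]
\begin{ass}[Bounded Decision Set]
All arms have norm at most $1$, and $\|\ts\|\le S$ for a known $S\ge1$.
\end{ass}
The normalization $S\ge 1$ is implicit in \citet{faury2022}, who bound polynomials in $S$ by their leading term.

\paragraph{Reward Sensitivity.}
The smallest value of $\dot\mu(a^\top\theta)$ over $a\in\A$ and $\|\theta\|\le S$ is denoted $1/\kappa$. Thus $\kappa\ge4$. It can be as large as $e^S$, so it must be kept out of the leading term of the regret.

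\paragraph{Additional Notations.}
The log-loss is $\ell(z,u)=\log(1+e^z)-uz$, so that $e^{-\ell(z,1)}=\mu(z)$ and $e^{-\ell(z,0)}=1-\mu(z)$. We write $\ell_{t+1}(\theta)=\ell(a_t^\top\theta,r_{t+1})$ and $\diam_\A(\Theta)=\sup\{|a^\top(\theta-\theta')|:a\in\A,\ \theta,\theta'\in\Theta\}$. The letter $C$ denotes universal constants. For $\delta\in(0,1]$ and $b=S+3/2$, set
\begin{gather*}
\Lambda_t=d\log\Big(1+\frac t{4d}\Big),\qquad
\lambda_t=d\log\frac{4+t/4}{\delta},\qquad
\beta_t=(1+b+b^2)^2b^2\lambda_t,\\
\sigma_t=8S^2+\frac{21}2+4\log t+18\log\frac{\sqrt{t+4}}\delta+18e\Lambda_t .
\end{gather*}
The last three are the functions of \citet[Appendix A]{faury2022}. Note that $\Lambda_T\le d\log T$, $\beta_T\le CS^6d\log(T/\delta)$ and $\sigma_T\le CS^2d\log(T/\delta)$.

\paragraph{Standard Facts.}
We use three textbook facts. The first is \emph{self-concordance} \citep{bach2010}: $|\ddot\mu|\le\dot\mu\le1/4$. Hence $\log\dot\mu$ is $1$-Lipschitz and $\sqrt{\dot\mu}$ is $\frac14$-Lipschitz. For $|h|\le D$ and $v\in[0,1]$ this gives
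\begin{equation}\label{eq:sc}
\dot\mu(z+vh)\ge e^{-vD}\dot\mu(z)\ge(1-v)^D\dot\mu(z).
\end{equation}

The second is the \emph{elliptical potential} bound \citep{abbasi2011}. If $\M_1=\lambda\I$ with $\lambda\ge1$, $\M_{t+1}=\M_t+x_tx_t^\top$ and $\|x_t\|^2\le1/4$, then
\begin{equation}\label{eq:ep}
\sum_{t=1}^n\|x_t\|^2_{\M_t^{-1}}\le2\sum_{t=1}^n\log\big(1+\|x_t\|^2_{\M_t^{-1}}\big)=2\log\frac{\det\M_{n+1}}{\det\M_1}\le2\Lambda_n .
\end{equation}
The last step is the AM--GM inequality for the eigenvalues.

The third concerns \emph{likelihood ratios}. If $p_t$ is an $\F_t$-measurable distribution on $\{0,1\}$, then $\E[p_t(r_{t+1})e^{\ell_{t+1}(\ts)}\mid\F_t]=p_t(0)+p_t(1)=1$. Therefore
\begin{equation}\label{eq:lr}
\prod_{s\le t}p_s(r_{s+1})\,e^{\ell_{s+1}(\ts)}\quad\text{is a nonnegative martingale with mean }1.
\end{equation}
By the inequality of \citet{ville1939}, such a martingale stays below $1/\delta$ at all times with probability at least $1-\delta$.

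\subsection{Previous Work, Limitations and Remaining Challenges}

\paragraph{Online Confidence Sets.}
All the analyses in Table~\ref{tab:comp} bound the estimation error by the sum $\sum_s[\ell_{s+1}(\ts)-\ell_{s+1}(\theta_{s+1})]$. Since $\theta_{s+1}$ depends on $r_{s+1}$, \eqref{eq:lr} does not apply to it directly. Following \citet{jezequel2020}, \citet{faury2022} insert a parameter fitted to both rewards at once, and bound its distance to $\theta_{s+1}$. \citet{zhang2023} insert a smoothed Gaussian mixture instead. The simplest analyses we know are those of \citet{lee2025} and \citet{zhang2025}, who apply Ville's inequality to the mixture; \citet{lee2026} extend this approach to discounted updates. The work then lies in comparing the mixture's loss with that of $\theta_{s+1}$. The curvature of the loss varies across the Gaussian, and these papers use a regularization of order at least $d$.

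\paragraph{Normalized Likelihoods.}
Confidence sets based on \eqref{eq:lr} are classical; see \citet{lee2024}, \citet{kirschner2025} and \citet{clerico2025} for recent treatments. Fitting each possible outcome and normalizing is the sequential normalized maximum likelihood rule of \citet{roos2008}. The closest antecedent of our argument is due to \citet{mourtada2022}. They apply such a rule to ridge logistic regression on i.i.d.\ data, and bound its expected excess risk by controlling the normalizer through stability and self-concordance. We borrow this idea. Our observation is that, applied to the online update, it bounds the sum above directly.

\paragraph{Challenges.}
A proof of the original theorem must work with unit regularization and the prescribed radii. It must also cover the warm-up, and allow for updates that are computed only approximately.

\section{MAIN RESULTS}\label{sec:main}

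We first recall the \texttt{ECOLog} update. Its inputs are a pair $(\theta_t,\W_t)$, a closed convex set $\Theta_t$ and a number $D\ge0$. With $\eta=1/(2+D)$, define for $u\in\{0,1\}$
\begin{equation}\label{eq:update}
F_t^u(\theta)=\eta\|\theta-\theta_t\|^2_{\W_t}+\ell(a_t^\top\theta,u),\qquad
\theta_t^u=\argmin_{\theta\in\Theta_t}F_t^u(\theta).
\end{equation}
The exact update is $\theta_t^+=\theta_t^{r_{t+1}}$. A solver returns an approximation $\theta_{t+1}\in\Theta_t$ of $\theta_t^+$, and then
\begin{equation}\label{eq:W}
\W_{t+1}=\W_t+w_ta_ta_t^\top,\qquad w_t=\dot\mu(a_t^\top\theta_{t+1}).
\end{equation}
Algorithm~\ref{alg:ofu} combines this update with a warm-up and optimistic planning. We state the theorem, then take these three parts in the order in which they are analyzed.

\begin{algorithm}[t]
\caption{\texttt{OFU-ECOLog} \citep{faury2022}}\label{alg:ofu}
\begin{algorithmic}
\REQUIRE $\delta$, $\tau$.
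\STATE Set $\V_0=\lambda_\tau\I$.
\FOR{$t=1,\dots,\tau$}
\STATE Play $a_t\in\argmax_{a\in\A}\|a\|_{\V_{t-1}^{-1}}$, observe $r_{t+1}$, set $\V_t=\V_{t-1}+a_ta_t^\top/\kappa$.
\ENDFOR
\STATE Let $\hat\theta$ minimize $G(\theta)=\sum_{t\le\tau}\ell_{t+1}(\theta)+\lambda_\tau\|\theta\|^2/2$ over $\R^d$.
\STATE Set $\Theta=\{\theta:\|\theta-\hat\theta\|^2_{\V_\tau}\le\beta_\tau\}$ and $D=\diam_\A(\Theta)$ (or $D=1$).
\STATE Set $\W_{\tau+1}=\I$ and $\mathcal C_{\tau+1}=\Theta$. Let $\theta_{\tau+1}$ be $\hat\theta$, or any point of $\Theta$ of norm at most $S$.
\FOR{$t\ge\tau+1$}
\STATE Play $a_t\in\argmax_{a\in\A}\max_{\theta\in\mathcal C_t}a^\top\theta$ and observe $r_{t+1}$.
\STATE Apply \eqref{eq:update}--\eqref{eq:W} with $\Theta_t=\Theta$, to accuracy $\|\theta_{t+1}-\theta_t^+\|\le1/t^2$.
\STATE Set $\mathcal C_{t+1}=\{\theta:\|\theta-\theta_{t+1}\|^2_{\W_{t+1}}\le\sigma_t\}$.
\ENDFOR
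\end{algorithmic}
\end{algorithm}

\subsection{Statistical Efficiency}\label{sec:statement}

The following is Theorem 1 of \citet{faury2022}, with explicit constants. It is assembled from Propositions~\ref{prop:warm}--\ref{prop:ofu} in Appendix~\ref{app:thm1}.

\begin{thm}[Regret Bound]\label{thm:main}
Let $\delta\in(0,1]$ and let $\tau\ge8\kappa\beta_T\Lambda_T$ be an integer. With probability at least $1-2\delta$, Algorithm~\ref{alg:ofu} satisfies
\[
\regret(T)\le\tau+1+\sqrt{8\sigma_T\Lambda_T\,T\dot\mu(a_\star^\top\ts)}+7\kappa\sigma_T\Lambda_T .
\]
In particular, the choice $\tau=\lceil C\kappa S^6d^2\log(T/\delta)^2\rceil$ gives
\[
\regret(T)\le CSd\sqrt{T\dot\mu(a_\star^\top\ts)}\,\log(T/\delta)+CS^6\kappa d^2\log(T/\delta)^2 .
\]
\end{thm}

\begin{rem}[Accuracy and Starting Point]
The original pseudo-code allows accuracy $1/t$ and any starting point in $\Theta$. Appendix~\ref{app:counter} shows that the theorem is false if either permission is taken literally. The original proof drops a cross term when it propagates the solver's error, and assumes a start within distance $2S$ of $\ts$ \citep[Appendix C.3.3]{faury2022}. Our proof covers every such start. The cost of the update is the subject of a separate proposition in that paper, which we do not reprove. It is polylogarithmic in the accuracy, so replacing $1/t$ by $1/t^2$ changes it by a constant factor.
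\end{rem}

\subsection{Warm-Up}

The warm-up traps $\ts$ in a set on which each $\dot\mu(a^\top\theta)$ varies by a factor of at most $e$.

\begin{prop}[Warm-Up]\label{prop:warm}
Let $8\kappa\beta_T\Lambda_T\le\tau\le T$. Then $\diam_\A(\Theta)\le1$. With probability at least $1-\delta$,
\[
\|\hat\theta-\ts\|^2\le S^2+2\qquad\text{and}\qquad\|\hat\theta-\ts\|^2_{\V_\tau}\le\beta_\tau/4,
\]
and in particular $\ts\in\Theta$.
\end{prop}

The proof, in Appendix~\ref{app:warm}, uses \eqref{eq:lr} and Markov's inequality to show that $\ts$ nearly minimizes $G$. A Taylor expansion then gives both bounds.

\subsection{Efficient Local Learning}

The next result is the core of the paper. Theorem~\ref{thm:main} uses the case $D\le1$, and Section~\ref{sec:nowarm} uses the case $\lambda\ge2+D$.

\begin{prop}[Confidence Set]\label{prop:conf}
Run \eqref{eq:update}--\eqref{eq:W} from round $t_0\ge1$, with $\W_{t_0}=\lambda\I$ and $\lambda\ge1$. Assume that:
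\begin{enumerate}
\item[(i)] each $\Theta_t$ is $\F_t$-measurable, contains $\ts$, and satisfies $\diam_{\{a_t\}}(\Theta_t)\le D$;
\item[(ii)] $D\le1$ or $\lambda\ge2+D$;
\item[(iii)] the errors $\eps_t=\|\theta_{t+1}-\theta_t^+\|_{\W_t}$ satisfy $\sum_t\eps_t\le1/2$.
\end{enumerate}
Let $B_t=\lambda\|\theta_{t_0}-\ts\|^2+(2+D)\log(1/\delta)+e(2+D)^2\Lambda_t$. With probability at least $1-\delta$,
\[
\|\theta_{t+1}-\ts\|^2_{\W_{t+1}}\le2B_t+(2+D)^2\qquad\text{for all }t\ge t_0 .
\]
For exact updates, the right-hand side can be replaced by $B_t$.
\end{prop}

\begin{proof}
Write $z_t^u=a_t^\top\theta_t^u$ and
\[
\Phi_t(\theta)=\|\theta-\ts\|^2_{\W_t}+\dot\mu(a_t^\top\theta)\big(a_t^\top(\theta-\ts)\big)^2,
\]
so that $\Phi_t(\theta_{t+1})=\|\theta_{t+1}-\ts\|^2_{\W_{t+1}}$.

\emph{Growth.} Let $\theta\in\Theta_t$ and $h=a_t^\top(\theta-\theta_t^u)$, and expand $F_t^u$ around $\theta_t^u$. The linear term is nonnegative by optimality. The remainder of the loss is $h^2\int_0^1(1-v)\dot\mu(z_t^u+vh)\,dv$. By \eqref{eq:sc} and $\int_0^1(1-v)^{1+D}dv=\eta$,
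\begin{equation}\label{eq:growth}
F_t^u(\theta)-F_t^u(\theta_t^u)\ge\eta\|\theta-\theta_t^u\|^2_{\W_t}+\eta\,\dot\mu(z_t^u)h^2 .
\end{equation}
As in \citet{faury2022}, take $\theta=\ts$ and $u=r_{t+1}$, and drop the quadratic part of $F_t^u(\theta_t^u)$:
\begin{equation}\label{eq:step}
\Phi_t(\theta_t^+)-\|\theta_t-\ts\|^2_{\W_t}\le\eta^{-1}\big[\ell_{t+1}(\ts)-\ell_{t+1}(\theta_t^+)\big].
\end{equation}

\emph{Normalization.} The two numbers $e^{-\ell(z_t^u,u)}$, $u\in\{0,1\}$, are $\F_t$-measurable. Their sum is
\[
Z_t=1+\mu(z_t^1)-\mu(z_t^0).
\]
Apply \eqref{eq:lr} and Ville's inequality to $p_t(u)=e^{-\ell(z_t^u,u)}/Z_t$. With probability at least $1-\delta$, for all $t\ge t_0$,
\begin{equation}\label{eq:ville}
\sum_{s=t_0}^t\big[\ell_{s+1}(\ts)-\ell_{s+1}(\theta_s^+)\big]\le\log\frac1\delta+\sum_{s=t_0}^t\log Z_s .
\end{equation}

\emph{Stability.} The two objectives differ by a linear function: $F_t^0(\theta)-F_t^1(\theta)=a_t^\top\theta$. Adding \eqref{eq:growth} for $(u,\theta)=(0,\theta_t^1)$ and $(1,\theta_t^0)$ therefore gives
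\[
2\eta\|\theta_t^1-\theta_t^0\|^2_{\W_t}\le z_t^1-z_t^0\le\|a_t\|_{\W_t^{-1}}\|\theta_t^1-\theta_t^0\|_{\W_t}.
\]
Hence $0\le z_t^1-z_t^0\le\|a_t\|^2_{\W_t^{-1}}/(2\eta)$.

Every point of $[z_t^0,z_t^1]$ is within distance $1$ of $a_t^\top\theta_{t+1}$. If $D\le1$, this follows from (i). If $\lambda\ge2+D$, the interval has length at most $1/2$, and $a_t^\top\theta_{t+1}$ is within $\eps_t\le1/2$ of an endpoint. So $\dot\mu\le ew_t$ on this interval, and by \eqref{eq:ep},
\begin{equation}\label{eq:Z}
\sum_{s=t_0}^t\log Z_s\le\sum_{s=t_0}^t\big[\mu(z_s^1)-\mu(z_s^0)\big]\le\frac e{2\eta}\sum_{s=t_0}^tw_s\|a_s\|^2_{\W_s^{-1}}\le\frac{e\Lambda_t}\eta .
\end{equation}

Summing \eqref{eq:step} and inserting \eqref{eq:ville} and \eqref{eq:Z} yields
\begin{equation}\label{eq:sum}
\|\theta_{t+1}-\ts\|^2_{\W_{t+1}}\le B_t+\sum_{s=t_0}^t\big[\Phi_s(\theta_{s+1})-\Phi_s(\theta_s^+)\big].
\end{equation}
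For exact updates the last sum vanishes and the proof is complete. For approximate updates it is absorbed in Appendix~\ref{app:err}.
\end{proof}

\subsection{Exploration Strategy}

The matrix $\W_t$ records the estimated sensitivity of the played arms, while the regret bound involves the true sensitivity of the best arm. Because $\sqrt{\dot\mu}$ is Lipschitz, one can be exchanged for the other within each round, at a second-order cost. We state the result for arm-sets $\A_t\subseteq\A$ with best arms $a_{\star,t}$. It is deterministic, and is proved in Appendix~\ref{app:ofu}.

\begin{prop}[Optimism]\label{prop:ofu}
Let $\W_t$ follow \eqref{eq:W} from $\W_{t_0}=\lambda\I$, $\lambda\ge1$. Let $t_1\ge t_0$ and let $(\gamma_t)$ be nondecreasing. Assume that $\|\theta_t-\ts\|^2_{\W_t}\le\gamma_{t-1}$ for $t_1\le t\le T+1$, and that for $t_1\le t\le T$,
\[
a_t\in\argmax_{a\in\A_t}\Big[a^\top\theta_t+\sqrt{\gamma_{t-1}}\,\|a\|_{\W_t^{-1}}\Big]\qquad\text{and}\qquad w_t\ge\frac1{e\kappa}.
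\]
Then
\[
\sum_{t=t_1}^T\big[\mu(a_{\star,t}^\top\ts)-\mu(a_t^\top\ts)\big]\le\sqrt{8\gamma_T\Lambda_T\sum_{t=t_1}^T\dot\mu(a_{\star,t}^\top\ts)}+7\kappa\gamma_T\Lambda_T .
\]
\end{prop}

\section{REMOVING THE WARM-UP}\label{sec:nowarm}

Suppose now that a compact set $\A_t\subseteq\A$ is revealed at each round, possibly chosen by an adversary who sees the past. Regret is measured against $a_{\star,t}$. For this setting \citet{faury2022} add a rejection test, which also uses $\theta_t^0$ and $\theta_t^1$, and fit a second estimator on the rejected data. Proposition~\ref{prop:conf} allows a more direct approach.

\subsection{A One-Dimensional Update}

Condition (i) restricts $\Theta_t$ only in the direction $a_t$. We may therefore constrain the update to a slab, as \citet{luo2016} do for the Online Newton Step. The program \eqref{eq:update} then has a single scalar unknown. This gives Algorithm~\ref{alg:slab}.

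\begin{algorithm}[t]
\caption{\texttt{slab-OFU-ECOLog}}\label{alg:slab}
\begin{algorithmic}
\REQUIRE $\delta$ and $L=S\max_{a\in\A}\|a\|$ (equivalently, $\kappa=1/\dot\mu(L)$).
\STATE Set $D=2L$, $\lambda=2+D$, $\theta_1=0$, $\W_1=\lambda\I$ and $\rho_t=2\lambda\big(S^2+\log(1/\delta)\big)+\lambda^2(1+2e\Lambda_t)$.
\FOR{$t\ge1$}
\STATE Play $a_t\in\argmax_{a\in\A_t}\big[a^\top\theta_t+\sqrt{\rho_{t-1}}\,\|a\|_{\W_t^{-1}}\big]$ and observe $r_{t+1}$.
\STATE Apply \eqref{eq:update}--\eqref{eq:W} with $\Theta_t=\{\theta:|a_t^\top\theta|\le L\}$, to accuracy $\|\theta_{t+1}-\theta_t^+\|_{\W_t}\le1/(4t^2)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

\begin{thm}[Contextual Regret Bound]\label{thm:slab}
Let $\delta\in(0,1]$. With probability at least $1-\delta$, Algorithm~\ref{alg:slab} satisfies
\[
\regret(T)\le CSd\sqrt{\sum_{t=1}^T\dot\mu(a_{\star,t}^\top\ts)}\,\log(T/\delta)+CS^2\kappa d^2\log(T/\delta)^2 .
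\]
\end{thm}

The proof is in Appendix~\ref{app:thm2} and uses only Propositions~\ref{prop:conf} and~\ref{prop:ofu}. This is the bound that \citet[Theorem 2]{faury2022} state for their adaptive algorithm, with $S^2$ in place of $S^6$.

\begin{prop}[Computational Cost]\label{prop:cost}
If $|\A_t|\le K$, round $t$ of Algorithm~\ref{alg:slab} takes $O(Kd^2+\log(St))$ operations, counting square roots and evaluations of $\mu$ as single operations.
\end{prop}

The proof is in Appendix~\ref{app:cost}. Efficient algorithms without warm-up were already known \citep{zhang2023,zhang2025}. The update of \citet{zhang2025} is constrained to a ball and costs $O(d^3)$.

\appendix

\section*{ORGANIZATION OF THE APPENDIX}
\begin{itemize}
\item Appendix~\ref{app:warm} analyzes the warm-up.
\item Appendix~\ref{app:err} handles the solver's errors in Proposition~\ref{prop:conf}.
\item Appendix~\ref{app:regret} proves the regret bounds.
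\item Appendix~\ref{app:cost} bounds the cost of Algorithm~\ref{alg:slab}.
\item Appendix~\ref{app:counter} gives the two counterexamples announced in Section~\ref{sec:statement}.
\end{itemize}
The last two appendices are not used in the proof of Theorem~\ref{thm:main}.

\section{WARM-UP PROCEDURE}\label{app:warm}

\begin{proof}[Proof of Proposition~\ref{prop:warm}]
\emph{Diameter.} This step follows \citet{faury2022} and \citet{valko2014}. By the choice of the arms, $\V_{t-1}\preceq\V_\tau$, and \eqref{eq:ep} with $x_t=a_t/\sqrt\kappa$,
\[
\diam_\A(\Theta)^2=4\beta_\tau\max_{a\in\A}\|a\|^2_{\V_\tau^{-1}}\le\frac{4\beta_\tau}\tau\sum_{t=1}^\tau\|a_t\|^2_{\V_{t-1}^{-1}}\le\frac{8\kappa\beta_\tau\Lambda_\tau}\tau\le1 .
\]

\emph{Likelihood.} We use the standard mixture argument \citep{kakade2004,clerico2025}. Write $\lambda=\lambda_\tau\ge1$ and $\mathcal L_\star=\sum_{t\le\tau}\ell_{t+1}(\ts)$. For each fixed $\theta$, \eqref{eq:lr} gives $\E\,e^{\mathcal L_\star-G(\theta)}=e^{-\lambda\|\theta\|^2/2}$. Also $G(\theta)\le G(\hat\theta)+(\lambda+\tau/4)\|\theta-\hat\theta\|^2/2$, since $\dot\mu\le1/4$. Integrating over $\theta\in\R^d$,
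\[
\E\,e^{\mathcal L_\star-G(\hat\theta)}\le\Big(\frac{\lambda+\tau/4}{\lambda}\Big)^{d/2}\le(4+\tau/4)^d\le\delta e^\lambda .
\]
By Markov's inequality, $\mathcal L_\star-G(\hat\theta)\le\lambda$ with probability at least $1-\delta$. On this event,
\[
G(\ts)-G(\hat\theta)\le\lambda(S^2+2)/2 .
\]

\emph{Distance.} Let $x=\hat\theta-\ts$. As $G$ is $\lambda$-strongly convex, $\|x\|^2\le S^2+2\le b^2$. Now use Taylor's formula at $\hat\theta$, then \eqref{eq:sc} with $D=b$ and $\nabla^2G(\ts)\succeq\V_\tau$:
\[
\frac{\lambda b^2}2\ge G(\ts)-G(\hat\theta)=\int_0^1v\,\|x\|^2_{\nabla^2G(\ts+vx)}\,dv\ge\|x\|^2_{\V_\tau}\int_0^1v(1-v)^b\,dv=\frac{\|x\|^2_{\V_\tau}}{(b+1)(b+2)} .
\]
Since $(b+1)(b+2)/2\le1+b+b^2\le(1+b+b^2)^2/4$, we get $\|x\|^2_{\V_\tau}\le\beta_\tau/4$.
\end{proof}

\section{CONFIDENCE SETS WITH APPROXIMATE UPDATES}\label{app:err}

\begin{proof}[End of the proof of Proposition~\ref{prop:conf}]
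The quantity $\sqrt{\Phi_s(\theta)}$ is the Euclidean norm of the pair $\big(\|\theta-\ts\|_{\W_s},\,g(a_s^\top\theta)\big)$, where $g(z)=\sqrt{\dot\mu(z)}\,(z-a_s^\top\ts)$. We have $|g'(a_s^\top\theta)|\le1/2+D/4$ on $\Theta_s$, and $\|a_s\|_{\W_s^{-1}}\le1$. So $\sqrt{\Phi_s}$ is $(2+D)$-Lipschitz on $\Theta_s$ for the norm $\|\cdot\|_{\W_s}$. From $x^2-y^2\le2x|x-y|$ for $x,y\ge0$,
\[
\Phi_s(\theta_{s+1})-\Phi_s(\theta_s^+)\le2(2+D)\,\eps_s\,\|\theta_{s+1}-\ts\|_{\W_{s+1}} .
\]
Let $m=\max_{t_0\le s\le t}\|\theta_{s+1}-\ts\|_{\W_{s+1}}$, and apply \eqref{eq:sum} at a round attaining this maximum. As $B_s\le B_t$ for $s\le t$ and $\sum_s\eps_s\le1/2$,
\[
m^2\le B_t+(2+D)m\le B_t+\tfrac12(2+D)^2+\tfrac12m^2 .
\]
Hence $m^2\le2B_t+(2+D)^2$.
\end{proof}

\section{REGRET BOUNDS}\label{app:regret}

\subsection{Proof of Proposition~\ref{prop:ofu}}\label{app:ofu}

Fix $t$, and put $y=a_{\star,t}^\top\ts$, $z=a_t^\top\ts$ and $c_t=\sqrt{\gamma_T}\,\|a_t\|_{\W_t^{-1}}$. By optimism,
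\[
z\le y\le a_t^\top\theta_t+c_t\le z+2c_t .
\]
Since $\W_t\preceq\W_{t+1}$, we also have $|a_t^\top\theta_{t+1}-z|\le c_t$. Thus $|y-a_t^\top\theta_{t+1}|\le3c_t$. The function $\sqrt{\dot\mu}$ is $\frac14$-Lipschitz and at most $\frac12$, so
\[
\dot\mu(y)\le\sqrt{\dot\mu(y)}\big(\sqrt{w_t}+\tfrac34c_t\big)\le\sqrt{\dot\mu(y)w_t}+\tfrac38c_t .
\]
Expanding $\mu$ at $y$, with $|\ddot\mu|\le1/4$, now gives
\[
\mu(y)-\mu(z)\le2c_t\dot\mu(y)+\tfrac12c_t^2\le2\sqrt{\dot\mu(y)}\sqrt{w_tc_t^2}+\tfrac54c_t^2 .
\]
By \eqref{eq:ep}, $\sum_tw_tc_t^2\le2\gamma_T\Lambda_T$, and therefore $\sum_tc_t^2\le2e\kappa\gamma_T\Lambda_T$. Sum over $t$, apply Cauchy--Schwarz to the first term, and use $5e/2\le7$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm1}

Each round costs at most $1$, so we may assume $T\ge\tau+2$. Condition on a warm-up for which the conclusions of Proposition~\ref{prop:warm} hold. Then $\ts\in\Theta$, $D\le1$ and $\|\theta_{\tau+1}-\ts\|^2\le4S^2+2$. Since $\W_t\preceq t\I$ and $\tau\ge16$, the errors satisfy $\sum_{t>\tau}\eps_t\le\sum_{t>\tau}t^{-3/2}\le2/\sqrt\tau\le1/2$.

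Proposition~\ref{prop:conf} therefore applies with $\lambda=1$. With conditional probability at least $1-\delta$, for all $t\ge\tau+1$,
\[
\|\theta_{t+1}-\ts\|^2_{\W_{t+1}}\le8S^2+13+6\log(1/\delta)+18e\Lambda_t\le\sigma_t .
\]
Moreover $w_t\ge\dot\mu(a_t^\top\ts)/e\ge1/(e\kappa)$, because $\theta_{t+1}$ and $\ts$ lie in $\Theta$. Apply Proposition~\ref{prop:ofu} with $t_1=\tau+2$ and $\gamma_t=\sigma_t$, and bound the regret of the earlier rounds by $\tau+1$. The total failure probability is at most $2\delta$. The second bound follows from the estimates on $\Lambda_T$, $\beta_T$ and $\sigma_T$ in Section~\ref{sec:prel}. \qed

\subsection{Proof of Theorem~\ref{thm:slab}}\label{app:thm2}

Each slab contains $\ts$ and satisfies $\diam_{\{a_t\}}(\Theta_t)\le D$. Also $\lambda=2+D$ and $\sum_t1/(4t^2)\le1/2$. By Proposition~\ref{prop:conf}, with probability at least $1-\delta$ we have $\|\theta_{t+1}-\ts\|^2_{\W_{t+1}}\le\rho_t$ for all $t\ge1$. This also holds for $t=0$, since $\lambda S^2\le\rho_0$. As $w_t\ge\dot\mu(L)=1/\kappa$, Proposition~\ref{prop:ofu} applies with $t_1=1$ and $\gamma_t=\rho_t$.

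If $T\le\kappa$, the theorem follows from $\regret(T)\le T$. Otherwise $e^L\le\kappa<T$, so $\lambda\le2+2\log T$. Use this in the term $2\lambda S^2$ of $\rho_T$, and $\lambda\le4S$ in the other terms. This gives $\rho_T\le CS^2d\log(T/\delta)$, and the theorem follows. \qed

\section{COMPUTATIONAL COSTS}\label{app:cost}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
The Sherman--Morrison formula updates $\W_t^{-1}$ in $O(d^2)$ operations, and scoring the arms takes $O(Kd^2)$. If $a_t=0$ the update is $\theta_{t+1}=\theta_t$. Otherwise let $q=\|a_t\|^2_{\W_t^{-1}}\le1/\lambda$ and $z_0=a_t^\top\theta_t$. The point of the hyperplane $\{\theta:a_t^\top\theta=z\}$ closest to $\theta_t$ in the $\W_t$-norm is
\[
\theta(z)=\theta_t+\frac{z-z_0}q\,\W_t^{-1}a_t,\qquad\text{and}\qquad\|\theta(z)-\theta(z')\|_{\W_t}=\frac{|z-z'|}{\sqrt q}.
\]
So \eqref{eq:update} reduces to minimizing $\eta(z-z_0)^2/q+\ell(z,r_{t+1})$ over $[-L,L]$. The minimizer is obtained by clipping to $[-L,L]$ the root of the increasing function
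\[
z\mapsto2\eta(z-z_0)/q+\mu(z)-r_{t+1}.
\]
This root is within $q/(2\eta)=\lambda q/2$ of $z_0$. After $k$ bisection steps and clipping, we obtain a point of $\Theta_t$ with $\W_t$-norm error at most $2^{-k}\lambda\sqrt q\le2^{-k}\sqrt\lambda$. It suffices to take $k=\lceil\log_2(4\sqrt\lambda\,t^2)\rceil$.
\end{proof}

\section{TWO COUNTEREXAMPLES}\label{app:counter}

In both examples $d=1$, $\delta=1/10$, $\tau=\lceil C\kappa S^6\log(T/\delta)^2\rceil$ and $T$ is large. The bound of Theorem~\ref{thm:main} is then $\sqrt T$ up to logarithmic factors, while the regret is $\Omega(T^{3/4})$ with probability at least $0.9-o(1)$.

\paragraph{Accuracy $1/t$.}
An error of $1/t$ is as large as the update itself, so it can bias the estimate permanently. Take $S=1$, $\A=\{-1,1\}$ and $\ts=T^{-1/4}$. Then $\Theta=[m,m+2h]$ with $h^2=\beta_\tau/(\lambda_\tau+\tau/\kappa)$, so $h\to0$ and $1/h=O(\log T)$. Condition on a warm-up satisfying Proposition~\ref{prop:warm}. Then $|\hat\theta-\ts|\le h/2$, and hence $m\le-h/4$.

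Let the solver return $\theta_{t+1}=\max(m,\theta_t^+-1/t)$. Put $Y_t=r_{t+1}$ if $a_t=1$, and $Y_t=1-r_{t+1}$ otherwise. Then $\ell_{t+1}(\theta)=\ell(\theta,Y_t)$ and $\E[Y_t\mid\F_t]=\mu(\ts)$. By the optimality condition for $\theta_t^+$, the variable $x_t=\theta_t-m\in[0,2h]$ satisfies
\[
x_{t+1}\le\max(0,\,x_t+\xi_t-1/t),\qquad\xi_t=\frac{Y_t-\mu(m)}{2\eta\W_t}.
\]
For $t\ge2\tau$ we have $\W_t\ge t/10$, because $\dot\mu\ge1/5$ on $\Theta$. Thus $|\xi_t|\le15/t$ and $\E[\xi_t\mid\F_t]\le15h/(2t)\le1/(2t)$. It follows that
\[
\E x_{t+1}^2\le\E x_t^2-\E x_t/t+256/t^2 .
\]
Multiply by $t$, use $x_t^2\le x_t/2$ and telescope, to get $\sum_{t=2\tau}^T\E x_t=O(\log^2T)$. In these rounds the best arm is played only if $\theta_t\ge0$, which forces $x_t\ge h/4$. It is therefore played $O(\log^3T)$ times in expectation. Every other round costs $\Omega(T^{-1/4})$, and Markov's inequality concludes.

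\paragraph{Arbitrary Starting Point.}
Take $S=\ts=\log T$, $\A=\{0,T^{-1/4}\}$ and exact updates. Then $\kappa\le5$, $\tau=O(\log^8T)$, $\V_\tau\le2\lambda_\tau$ and $|\hat\theta|\le\tau T^{-1/4}\le1$. The left endpoint of $\Theta$ is thus below $-S^3/2$. Start there. The first update moves the estimate by at most $1$, and $\sqrt{\sigma_T}=O(S)$. So $\mathcal C_{\tau+2}$ contains only negative numbers, and the arm $0$ is played. This changes neither the estimate nor the matrix, so the same happens at every later round. Each of these rounds costs $\Omega(T^{-1/4})$.

\end{document}
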